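# How Wide Must a Random Projection Be to Cluster a Stochastic Block Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized spectral clustering compresses the adjacency matrix $A$ of a network into a sketch $A\Omega$ with $\ell$ columns. We ask how much community information this sketch contains when any method may be used to read it. We consider a random sign matrix $\Omega$ and a stochastic block model, possibly rank deficient, with $n$ nodes of expected degree $d=n^{\delta}$. For every $\delta\in(0,1)$ other than $1/2$, the necessary and sufficient width has order $\min\{d,n/d\}$. For $\delta>1/2$ we find the exact limit of the optimal misclassification error, and a spectral method attains it. For $\delta<1/2$, no estimator beats guessing when $\ell=o(d)$, while a constant multiple of $d$ columns gives exact recovery, long before the singular vectors of the sketch become informative. The lower bounds follow from an entropic Gaussian approximation of the exact, integer-valued sketch. We also treat general latent structures, and show that discarding edges before projecting can make a sketch more informative.

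## 1 Introduction

Large networks are often analyzed through small random summaries. A standard choice is the product of the adjacency matrix with a thin random matrix, which can be accumulated in one pass over the edges (Halko et al., 2011).

Zhang, Guo and Chang (2022) examined such summaries under the stochastic block model (SBM). Their projection method forms $Y=A^{2q+1}\Omega$, takes an orthonormal basis $Q$ of its range, and clusters the leading eigenvectors of $\tilde A^{\rm rp}=QQ^\top AQQ^\top$. With enough power iterations $q$, it inherits the guarantees of ordinary spectral clustering. But each iteration revisits the network, and the analysis concerns one way of using the sketch. This leaves a basic question open: *what is the best clustering obtainable from $A\Omega$ itself, and do singular vectors extract it?*

We answer this for random sign matrices $\Omega\in\{\pm1\}^{n\times\ell}$. There are two regimes.

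| Expected degree $d=n^\delta$ | Width | Best possible performance |
|---|---|---|
| $\delta<1/2$ | $\ell=o(d)$ | no better than guessing |
| $\delta<1/2$ | $\ell\ge Cd$ | exact recovery |
| $\delta>1/2$ | $\ell d/n\to\kappa$ | error $\mathcal R(\kappa)$, attained spectrally |

Here $\mathcal R(\kappa)$ is the Bayes error of an explicit Gaussian mixture. The required width is not monotone in the density, and its exponent peaks at $d=\sqrt n$.

The main difficulty is the lower bound. Counting bits shows that $o(d)$ columns cannot reveal the whole graph. Clustering, however, needs only a bounded number of edges per node, so it could succeed with a fraction $O(1/d)$ of the edges. The sketch has no added noise, and $\Omega$ is known. Each edge also enters two rows, so the usual device of revealing the rest of the graph to the estimator would disclose the edges of the remaining node.

We make three contributions. First, we prove that a sketch of width $o(d)$ is close in relative entropy to a Gaussian mixture. Second, we deduce lower bounds for all estimators and match them with two algorithms. Third, we extend the obstruction beyond block models and show that edge sampling removes it.

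Section 2 sets up the problem and Section 3 gives the algorithms. Section 4 states the main results and Section 5 their extensions. Section 6 discusses earlier work and Section 7 concludes. The proofs are in the supplemental material.

## 2 Preliminaries

### 2.1 Notation

The $i$th row of a matrix $M$ is $M_i$, viewed as a column vector. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. Entropy, differential entropy, mutual information and relative entropy are denoted by $H$, $\mathsf h$, $I$ and $D(\cdot\|\cdot)$. Positive constants $c,C$ may change between lines.

### 2.2 Stochastic block model

Node $i$ has label $g_i\in[K]$, with membership matrix $\Theta$. Let $P=\Theta B\Theta^\top$. The matrix $A$ is symmetric with zero diagonal, and $A_{ij}\sim{\rm Bernoulli}(P_{ij})$ independently for $i<j$. Fix $\epsilon\in(0,1/4]$ and assume the following.

**(A1)** The number $K\ge2$ is fixed, and community $k$ has $\nu_kn$ nodes for fixed $\nu_k>0$. Moreover $B=(d/n)\bar B$, where $\bar B$ is a fixed symmetric matrix with positive entries, distinct rows, rank $K'\le K$, and $\bar B\nu=\mathbf 1$.

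**(A2)** $n^{\epsilon}\le d\le n^{1-\epsilon}$.

The condition $\bar B\nu=\mathbf 1$ equalizes the expected degrees. Without it, the row norms of the sketch would already carry label information. The misclassification error $L(\hat g,g)$ is the fraction of wrong labels, minimized over permutations of $[K]$.

### 2.3 Random projection

Let $\Omega\in\{\pm1\}^{n\times\ell}$ have independent uniform entries, independent of the network, and put $Y=A\Omega$. Both $\Omega$ and $Y$ are observed exactly.

Zhang et al. (2022) use Gaussian, uniform and sign matrices. The question is meaningful only for the last. One column with a continuous distribution almost surely has distinct subset sums, and so determines $A$ in exact arithmetic.

## 3 Clustering from a sketch

### 3.1 Clustering via singular vectors

The rows of $P\Omega$ take $K$ values. This suggests treating the rows of $Y$ as a sample from a mixture.

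> **Algorithm 1.** Input: $Y,K,K',\nu,d$.
> 1. Compute the $K'$ leading right singular vectors $\hat V$ of $Y$, and set $z_i=\hat V^\top Y_i/\sqrt d$.
> 2. Choose centers $c_k$ that minimize, to within $1/n$, the bounded-Lipschitz distance between $\sum_k\nu_kN(c_k,I)$ and the empirical law of the $z_i$.
> 3. Set $\hat g_i=\arg\max_k\nu_k e^{-|z_i-c_k|^2/2}$.

### 3.2 Clustering via decoding

Each row of $Y$ is also a linear measurement of a sparse binary vector.

> **Algorithm 2.** Input: $Y,\Omega,K,d$.
> 1. For each $i$, find a binary vector $\hat A_i$ with at most $2d$ ones and $\Omega^\top\hat A_i=Y_i$. In the *fast version*, set $\hat A_{ij}=1\{\langle Y_i,\Omega_j\rangle>\ell/2\}$ instead.
> 2. Cluster $\hat A$ by the algorithm of McSherry (2001).

We use McSherry's theorem in the following form. Under (A1) with $\log^7n\le d=o(n)$, his polynomial-time algorithm recovers all labels from $A$ with probability tending to one.

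## 4 Theoretical analysis

### 4.1 Limits for all estimators

The widths of interest satisfy

**(A3)** $\ell=o(d)$, $\ \ell=O(n/d)$, and $\ \ell=O(n^{1/2-\epsilon})$.

Let $\sigma\in\{0,1\}^n$ list the parities of the degrees. Every entry of $Y_i$ has parity $\sigma_i$. Put $\tilde Y=Y+U$, where $U$ has independent entries uniform on $[-1,1)$. The pair $(\sigma,\tilde Y)$ determines $Y$, so this smoothing loses nothing.

For fixed labels, let $\mathbb P_\Omega$ be the law of $(\sigma,\tilde Y)$ given $\Omega$. Let $\mathbb Q_\Omega$ be the law under which $\sigma$ is uniform and, independently, $\tilde Y=P\Omega+\sqrt d\,Z$, where $Z$ has independent standard Gaussian entries.

**Theorem 1.** *Under (A1)–(A3),*
$$\mathbb E_\Omega\, D(\mathbb P_\Omega\,\|\,\mathbb Q_\Omega)=o(n).\tag{4.1}$$

The error is $o(1)$ per node, although each node contributes polynomially many integers. Thus neither the arithmetic of the sketch nor the dependence between its rows adds appreciably to what its mean reveals.

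Put $m_k=(\sqrt{\nu_l}\,\bar B_{kl})_{l\le K}$. Let $\mathcal R(\kappa)$ be the Bayes error for estimating $k\sim\nu$ from $\sqrt\kappa\,m_k+N(0,I_K)$. Then $\mathcal R(0)=1-\max_k\nu_k$ is the error of guessing, and $\mathcal R(\kappa)\to0$ as $\kappa\to\infty$.

**Theorem 2.** *Assume (A1)–(A3) and $\ell d/n\to\kappa\in[0,\infty)$. Let $g$ be uniform among labelings with the prescribed sizes. Let $W$ be any function of $(A,\Omega)$ with at most $e^{o(n)}$ possible values. Then, for every estimator $\hat g=\hat g(\Omega,Y,W)$ and every $\eta>0$,*
$$\mathbb P\big(L(\hat g,g)\le\mathcal R(\kappa)-\eta\big)\to0.\tag{4.2}$$

The estimator may know $B$ and use unlimited computation. The choice $W=Y^\top AY$ is allowed, since it takes at most $e^{O(\ell^2\log n)}$ values. Hence (4.2) covers every function of the matrix $\tilde A^{\rm rp}$ with $q=0$, even though forming that matrix takes a second pass.

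### 4.2 Performance of the two algorithms

**Theorem 3.** *Assume (A1) and (A2).*

*(a) If $\ell d/n\to\kappa\in(0,\infty)$, the error of Algorithm 1 converges in probability to $\mathcal R(\kappa)$.*

*(b) If $\ell d/n\to0$ and $Q$ is an orthonormal basis of the range of $Y$, then $|Q^\top z|^2=O_P(\ell d/n)$ for each normalized community indicator $z$.*

Discarding surplus columns in (a) gives vanishing error whenever $\ell d/n\to\infty$.

**Theorem 4.** *Assume (A1). Algorithm 2 recovers $A$ and all labels with probability tending to one in each of the following cases:*

*(a) (A2) holds and $\ell\ge20d/\epsilon$;*

*(b) $\log^7n\le d=o(n)$, $\ell\ge40\,d\log n$, and the fast version is used.*

Together, Theorems 2–4 answer the question.

**Corollary 1.** *Assume (A1), with $d\asymp n^\delta$ and $g$ as in Theorem 2.*

*(a) If $0<\delta<1/2$, no estimator asymptotically beats guessing when $\ell=o(d)$, and exact recovery is possible when $\ell\ge C_\delta d$.*

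*(b) If $1/2<\delta<1$ and $\ell d/n\to\kappa\in[0,\infty]$, the optimal limiting error is $\mathcal R(\kappa)$, where $\mathcal R(\infty)=0$.*

At $\delta=1/2$, the theorems locate the threshold only at $n^{1/2+o(1)}$.

For illustration, take two equal communities with link probabilities $(1\pm\lambda)d/n$. For $\delta>1/2$, the optimal error is
$$\Phi\big(-|\lambda|\sqrt{\ell d/n}\big)+o(1),\tag{4.3}$$
where $\Phi$ is the normal distribution function. For $d=n^{1/4}$, order $n^{1/4}$ columns are necessary and sufficient. The range of $Y$, by contrast, is nearly orthogonal to the community indicators until $\ell$ has order $n^{3/4}$.

## 5 Extensions

### 5.1 General latent structure

The proof of Theorem 1 uses only that $P$ is symmetric and
$$cd/n\le P_{ij}\le Cd/n,\qquad P\mathbf 1=d\,\mathbf 1.\tag{5.1}$$
It therefore applies to graphon and latent space models that satisfy these conditions.

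**Theorem 5.** *Let $P$ have any distribution on the symmetric matrices satisfying (5.1), with $c,C$ fixed. If (A2) and (A3) hold and $\ell=o(n/d)$, then $I(P;\Omega,Y)=o(n)$.*

### 5.2 Random sampling before random projection

The second method of Zhang et al. (2022) retains a random subset of the edges. Combining it with projection has a striking effect.

**Corollary 2.** *Assume (A1) and (A2), with $g$ as in Theorem 2, and let $\ell=\lceil40\log^8n\rceil$. No estimator based on $(\Omega,A\Omega)$ asymptotically beats guessing. If each edge is first retained independently with probability $\log^7n/d$, then $\Omega$ and the sketch of the retained graph give exact recovery in polynomial time.*

The first claim is Theorem 2. The second is Theorem 4(b), because the retained graph is an SBM with degree parameter $\log^7n$.

## 6 Related work and discussion

Earlier work falls into three groups.

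The first analyzes particular spectral procedures. Besides Zhang et al. (2022), it includes Yang et al. (2021) on sketched principal components. The closest analysis is that of Zhang and Tang (2022), who find phase transitions in the number of multiplications used by randomized SVD. They remark that one multiplication gives poor singular vectors unless the width greatly exceeds the rank. Such results do not constrain other uses of the sketch. Corollary 1 shows that the spectral width $n/d$ is a true barrier for $\delta>1/2$, and is polynomially too large for $\delta<1/2$.

The second concerns other linear observations of a network. Davison and Ward (2026a) give spectral guarantees for aggregated relational data, and note that the joint law of such data can carry information absent from its mean. Davison and Ward (2026b) find the exact recovery threshold at logarithmic degree for a fixed number of queries with unobserved membership. Their growing-query bounds allow $o(\log n)$ distinct membership patterns. Here the design is known, and its $n$ rows are typically all distinct. Theorem 4 is a standard argument from coin weighing and sparse recovery (Erdős and Rényi, 1963; Candès and Tao, 2005). The new fact is that, for $\delta<1/2$, even weak clustering needs the same order of width as recovering the entire graph. The restriction to sign matrices matters: specially designed sketches of polylogarithmic width can sample edges (Ahn, Guha and McGregor, 2012), and the positive half of Corollary 2 uses the same idea.

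The third supplies our tools. Tilting followed by Fourier inversion is the method of McKay and Wormald (1990) and Barvinok and Hartigan (2010) for counting under linear constraints. We bound the Fourier integral by treating it as the partition function of a dense spin system. Lemma 1 adapts correlation rounding (Barak, Raghavendra and Steurer, 2011), as applied to free energies by Jain, Koehler and Risteski (2019). Estimating a local field from a sample of nodes goes back to Arora, Karger and Karpinski (1995). The volume bound in Step 4 uses the Halász–Montgomery large-values argument.

## 7 Conclusion

A sign sketch of a block model reveals the communities in two ways: through its mean, at width $n/d$, or by disclosing the edges, at width $d$. For $\delta\ne1/2$, no method improves on the better of the two by more than a constant factor.

Several questions remain. We have not found the sharp constant for $\delta<1/2$, or the exact order at $\delta=1/2$. Our polynomial-time decoder uses an extra factor $\log n$ in width. The lower bounds do not cover subpolynomial degrees or power iterations $q\ge1$.

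---

# Supplemental Material

We write "w.o.p." for probability $1-n^{-\omega(1)}$. We use two published inequalities besides standard concentration bounds.

- *Finner's inequality.* If $Z_j\ge0$ are functions of independent variables, and each variable affects at most two of them, then $\mathbb E\prod Z_j\le\prod(\mathbb EZ_j^2)^{1/2}$. So Hoeffding's inequality holds for sums with this dependence, with twice the variance proxy.
- *The entropy power inequality.* For i.i.d. $T,T'$ in $\mathbb R^\ell$, we have $\mathsf h(T-T')\ge\mathsf h(T)+\frac\ell2\log2$.

### Three auxiliary lemmas

**Lemma 1.** *Let $\Pi_1,\dots,\Pi_n$ be finite nonzero Borel measures on compact metric spaces, and let $0\le h_{ij}\le\beta$ be measurable. Then*
$$\log\int e^{-\sum_{i<j}h_{ij}(\xi_i,\xi_j)}\prod_i d\Pi_i\le\sup_{\mu_1,\dots,\mu_n}\Big\{-\sum_iD(\mu_i\|\Pi_i)-\sum_{i<j}\int h_{ij}\,d\mu_id\mu_j\Big\}+n\beta+(n\beta)^2\log n,$$
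*where the $\mu_i$ range over probability measures.*

*Proof.* Normalize each $\Pi_i$ to mass one. Let $\xi$ have the Gibbs law $\mathsf G$. The left side equals $-D(\mathsf G\|\bigotimes\Pi_i)-\mathbb E\sum_{i<j} h_{ij}$. List the sites in an independent uniform order, writing $\xi_{(k)}$ for the $k$th variable. All information quantities below are conditional on this order. Put
$$a_k=I(\xi_{(k)};\xi_{(n)}\mid\xi_{(1)},\dots,\xi_{(k-1)}),\qquad k<n.$$

Let $j$ be the last site and $J$ the first $m$ sites. The law $\mathsf G_j$ of $\xi_j$ given all other variables is proportional to $e^{-\psi}\Pi_j$, where $\psi=\sum_{i\ne j}h_{ij}(\xi_i,\cdot)$. Define $\hat{\mathsf G}_j$ in the same way from $\hat\psi=\frac{n-1}m\sum_{i\in J}h_{ij}(\xi_i,\cdot)$. Since $\hat{\mathsf G}_j$ depends only on the order and on $\xi_J$, the chain rule gives
$$\sum_{k>m}a_k\le\mathbb ED(\mathsf G_j\|\hat{\mathsf G}_j)=\mathbb E\int(\hat\psi-\psi)\,d\mathsf G_j+\mathbb E\log\int e^{\psi-\hat\psi}d\mathsf G_j\le\frac{(n\beta)^2}{8m}.$$
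For the last step, average over $J$ given $(\xi,j)$. The first term vanishes. The second is bounded by Jensen's inequality and Hoeffding's bound for sampling without replacement. Cauchy–Schwarz on dyadic blocks now gives $\sum_{k\ge2}\sqrt{a_k/2}\le n\beta\log n$.

Let $\mu_{(k)}$ be the conditional law of $\xi_{(k)}$ given its predecessors. Then $\mathbb E\sum_iD(\mu_i\|\Pi_i)=D(\mathsf G\|\bigotimes\Pi_i)$. Fix positions $k<k'$ and condition on the first $k-1$ variables. The conditional mean of $\mu_{(k)}\otimes\mu_{(k')}$ is the product of the conditional marginals of $\xi_{(k)}$ and $\xi_{(k')}$. By Pinsker's inequality and the symmetry of positions after $k$, replacing their joint law by this product changes the expected interaction by at most $\beta\min\{1,\sqrt{a_k/2}\}$. Summing over pairs proves the lemma. ∎

**Lemma 2.** *Let $X_1,X_2$ be independent real random variables with independent copies $X_1',X_2'$. For $b>0$,*
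$$\mathbb E\min\{1-\cos(X_1+X_2),400b\}\ge\frac12\sum_{a=1}^2\mathbb E\min\{1-\cos(X_a-X_a'),b\}.$$

*Proof.* Put $Z_1=e^{\mathrm iX_1}/\sqrt{800b}$ and $Z_2=e^{-\mathrm iX_2}/\sqrt{800b}$. The claim becomes
$$\mathbb E\min\{|Z_1-Z_2|^2,1\}\ge\tfrac12\textstyle\sum_a\mathbb E\min\{|Z_a-Z_a'|^2,\tfrac1{400}\}.$$
We may assume that the left side is below $1/400$, so $\mathbb P(|Z_1-Z_2|>1/8)<0.16$. Then
$$\mathbb P(|Z_1-Z_1'|>1/4)+\mathbb P(|Z_2-Z_1'|>1/4)<1/2.$$
Hence some disc of radius $1/4$ contains each $Z_a$ with probability at least $1/2$. Let $\mathsf p$ be the projection onto the concentric disc of radius $1/2$. The left side is at least
$$\mathbb E|\mathsf pZ_1-\mathsf pZ_2|^2\ge\textstyle\sum_a{\rm Var}(\mathsf pZ_a)=\tfrac12\sum_a\mathbb E|\mathsf pZ_a-\mathsf pZ_a'|^2.$$
Distances inside the larger disc are unchanged. Suppose $Z_a$ leaves that disc with probability $\gamma$. The remaining pairs contribute at most $2\gamma/400$ to the truncated expectation. They contribute at least $2\gamma\cdot\frac12\cdot\frac1{16}$ to the projected one. ∎

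The rows of $Y$ lie in the lattice generated by $\{\pm1\}^\ell$. Its dual group is
$$\mathbb T=\mathbb R^\ell/\{\pi m:m\in\mathbb Z^\ell,\ \textstyle\sum_a m_a\text{ even}\},$$
which has volume $2\pi^\ell$. Let $\|S\|$ be the distance from $S$ to $0$ in $\mathbb T$.

**Lemma 3.** *Let $\Psi\ge0$ and $0<\chi\le1$ be measurable on $\mathbb T$. Let $0<\rho\le1/4$ and $\Delta=\inf_{\|S\|\ge\rho}\Psi(S)$. If $T,T'$ are i.i.d. with density $\mu$, then*
$$\mathsf h(\mu)+\mathbb E\log\chi(T)-\mathbb E\Psi(T-T')\le\log2+\max\Big\{\log\int_{|S|\le4\rho}e^{-\Psi}-\frac\ell2\log2,\ \ \log\int\chi-\frac\Delta2\Big\}.$$

*Proof.* For every density, $\mathcal E(\mu):=\mathsf h(\mu)+\int\mu\log\chi\le F:=\log\int\chi$. If every ball of radius $\rho$ has mass below $1/2$, then $\mathbb E\Psi\ge\Delta/2$ and we are done.

Otherwise fix a ball of radius $\rho$ with mass at least $1/2$. Let the concentric ball of radius $2\rho$ have mass $1-\gamma$, and let $\mu_0$ be $\mu$ conditioned on it. With $a=(1-\gamma)^2$,
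$$\mathcal E(\mu)\le\log2+(1-\gamma)\mathcal E(\mu_0)+\gamma F\le\log2+a\,\mathsf h(\mu_0)+(1-a)F.$$
Also $\mathbb E\Psi\ge a\,\mathbb E_{\mu_0\otimes\mu_0}\Psi+\gamma\Delta$, and $\gamma\ge(1-a)/2$. Lift $\mu_0$ to $\mathbb R^\ell$. The entropy power inequality and the Gibbs variational principle bound $\mathsf h(\mu_0)-\mathbb E_{\mu_0\otimes\mu_0}\Psi$ by the first term of the maximum. ∎

### Proof of Theorem 1

We assume only (5.1), (A2) and (A3). Set
$$p=d/n,\quad x=\ell/d,\quad s_{ij}=P_{ij}(1-P_{ij}),\quad\textstyle\sum_{j\ne i}s_{ij}=d(1+\eta_i).$$
Then $|\eta_i|\le Cp$, $x\to0$ and $\ell p=O(1)$. In Steps 1–5 we also assume $\ell\ge n^{\epsilon/2}$, and prove that for large $n$
$$H(Y\mid\Omega)\ge\frac{n\ell}2\log\frac{\pi d}2+\frac\ell2\sum_i(1+\eta_i)-Cn.\tag{A.1}$$
The constant $C$ will not depend on the constants implicit in (A3). These affect only the $o(n)$ terms.

**Step 1: typical sketches.** Put $\bar A=A-\mathbb EA$ and
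$$t_i=(\bar A\Omega)_i/d,\qquad\tau_{ij}=\langle t_i,\Omega_j\rangle+\langle t_j,\Omega_i\rangle,\qquad w_{ij}=(1-1/\ell)\,s_{ij}e^{\tau_{ij}}.$$
These are functions of $(\Omega,Y)$. W.o.p. $\max_i\sum_u\bar A_{iu}^2\le3d/2$. Conditioning on $A$ and applying the Hoeffding and Bernstein inequalities, we obtain w.o.p.
$$|\langle t_i,\Omega_j\rangle|\le\sqrt x\log n\quad(i\ne j),\qquad|t_i|^2\le2x.\tag{A.2}$$
Also $\|\Omega\|_2\le2\sqrt n$ w.o.p.

We distinguish two cases.

- *Case I:* $x\log^3n<1$. Put $\rho=\sqrt x\log n$.
- *Case II:* $x\log^3n\ge1$. Then $d\le n^{1/2-\epsilon+o(1)}$. Let $\rho$ be a small absolute constant.

Fix a smooth $\varphi$ with $0\le\varphi'\le1$, equal to the identity on $[0,1/2]$ and constant on $[1,\infty)$. Put $b=x\log^4n$ and $f(\theta)=b\,\varphi((1-\cos\theta)/b)$. Then
$$\tfrac12\min\{1-\cos\theta,b\}\le f(\theta)\le\min\{1-\cos\theta,b\},\qquad|f'|\le\sqrt{2b}.$$
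In Case II, $f=1-\cos$. Define
$$\Psi_i(S)=\frac12\sum_{j\ne i}w_{ij}f(\langle S,\Omega_j\rangle),\qquad\bar\Psi_i=\frac{1-e^{-x}}2\sum_{j\ne i}w_{ij},\qquad\Gamma_i=d(|t_i|^2-x)^2+d\sum_at_{ia}^4.$$

**Lemma 4.** *W.o.p., uniformly in $i$:*

*(a) $\sum_{j\ne i}s_{ij}(e^{\tau_{ij}}-1)^2=o(d)$, and hence $\bar\Psi_i\le\ell$;*

*(b) $\Psi_i(S)\ge cd\rho^2$ whenever $\|S\|\ge\rho$;*

*(c) $\log\int_{|S|\le4\rho}e^{-\Psi_i}\le\frac\ell2\log\frac{4\pi e}d-\bar\Psi_i+C(1+\Gamma_i)$.*

*Proof.* Let ${\rm ex}(y)$ denote $e^y$ with $y$ clipped to $[-\sqrt x\log n,\sqrt x\log n]$, so that ${\rm ex}\le n^{o(1)}$. Put $\zeta=\sqrt{\ell/n}+p+1/\ell$, and note that $\zeta\sqrt\ell=O(n^{-\epsilon/4})$. Let $\omega$ be uniform on $\{\pm1\}^\ell$.

Consider any fixed family of $n^{O(\ell)}$ functions $F$, each satisfying $|F(\omega)|\le1+|\langle e_F,\omega\rangle|$ for some unit vector $e_F$. We claim that w.o.p., for all these $F$, all $i$ and $m\in\{0,1,2\}$,
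$$\Big|\frac1d\sum_{j\ne i}s_{ij}\,{\rm ex}(\langle t_j,\Omega_i\rangle)^mF(\Omega_j)-e^{m^2x/2}\,\mathbb EF(\omega)\Big|\le\zeta n^{o(1)}.\tag{A.3}$$
There are three errors to control.

First, condition on $\Omega$ with $\|\Omega\|_2\le2\sqrt n$, so that $\sum_jF(\Omega_j)^2\le10n$. Each edge affects at most two summands. By Finner's inequality and a union bound, the normalized sum is within $n^{o(1)}\sqrt{\ell/n}$ of its conditional mean.

Second, put $\Lambda_{ij}(y)=\log\mathbb Ee^{y\bar A_{ij}}$. Then
$$\log\mathbb E[e^{m\langle t_j,\Omega_i\rangle}\mid\Omega]=\sum_{u\ne j}\Lambda_{ju}(m\langle\Omega_u,\Omega_i\rangle/d).$$
The term $u=i$ is $O(p)$. Given $\Omega_i$, the others are independent with subexponential norm $O(1/n)$. Their means sum to $m^2x/2+O(p+1/d)$, because odd Taylor terms have mean zero and $|\Lambda_{ju}^{(4)}|\le Cp$ on $[-1,1]$. So the sum is $m^2x/2+O(\zeta)$ w.o.p. Clipping has an effect $n^{-\omega(1)}$ in $L^1$, by (A.2) and the same moment bound with $2m$ in place of $m$. By Markov's inequality, its conditional effect is negligible w.o.p.

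Third, $d^{-1}\sum_js_{ij}F(\Omega_j)$ is a sum of independent subgaussian variables. W.o.p. it is within $\zeta n^{o(1)}$ of $\mathbb EF$, uniformly over the family. This proves (A.3).

Apply (A.3), after normalization, to the functions
$${\rm ex}(\langle t,\omega\rangle)^m,\qquad{\rm ex}(\langle t,\omega\rangle)f(\langle S,\omega\rangle),\qquad{\rm ex}(\langle t,\omega\rangle)f'(\langle S,\omega\rangle)\langle e,\omega\rangle,$$
where $|t|\le1$, $S\in\mathbb T$ and $|e|=1$. Their Lipschitz constants in $(t,S,e)$ are polynomial in $n$. Nets of size $n^{O(\ell)}$ therefore make the bounds uniform, and we may take $t=t_i$.

The first family gives $d^{-1}\sum_js_{ij}e^{m\tau_{ij}}=1+o(1)$, which proves (a). With
$$\Psi_i^*(S)=\tfrac d2e^{x/2}\,\mathbb E_\omega\big[{\rm ex}(\langle t_i,\omega\rangle)f(\langle S,\omega\rangle)\big],$$
the other two give
$$\sup|\Psi_i-\Psi_i^*|\le db\zeta n^{o(1)}=o(\ell),\qquad\sup|\nabla(\Psi_i-\Psi_i^*)|\le d\sqrt b\,\zeta n^{o(1)}=o(\sqrt d).\tag{A.4}$$

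For (b), let $X=1-\cos\langle S,\omega\rangle$. Then $\mathbb EX=1-\prod_a\cos S_a\ge c\min\{\|S\|^2,1\}$, and $\mathbb EX^2\le C\min\{\|S\|^4,1\}$. By the Paley–Zygmund inequality, $X\ge c\rho^2$ with probability at least $c$ when $\|S\|\ge\rho$. Also $|\langle t_i,\omega\rangle|\le1$ with probability $1-o(1)$, and $b\ge\rho^2$. Thus $\Psi_i^*(S)\ge cd\rho^2$, and (A.4) gives (b).

For (c), let $\mathbb E_S$ denote expectation over $S\sim N(0,2I/d)$, and put $u=|S|^2/2$. Then
$$\int_{|S|\le4\rho}e^{-\Psi_i+\mathbb E_S\Psi_i}=\Big(\frac{4\pi e}d\Big)^{\ell/2}\mathbb E_S\Big[1_{|S|\le4\rho}\,e^{\frac d2(u-x)-\Psi_i+\mathbb E_S\Psi_i}\Big].\tag{A.5}$$
Each $\langle S,\Omega_j\rangle$ has law $N(0,2x)$, so $\mathbb E_S\Psi_i=\bar\Psi_i+o(1)$.

Let $\Psi_i^0$ be $\Psi_i^*$ with $\exp$ and $1-\cos$ in place of ${\rm ex}$ and $f$. Subgaussian tails show that $\Psi_i^0-\Psi_i^*=o(1)$, both uniformly on $|S|\le4\rho$ and in $\mathbb E_S$-mean. Explicitly,
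$$-\Psi_i^0+\mathbb E_S\Psi_i^0=\frac d2e^{x/2}\Big[{\rm Re}\prod_a\cosh(t_{ia}+\mathrm iS_a)-e^{-x}\prod_a\cosh t_{ia}\Big].$$
Since $|\cosh(t+\mathrm is)|^2=\cosh^2t-\sin^2s$, the first product has modulus at most
$$\Big(e^{-u}+C\sum_a(S_a^4+t_{ia}^4)\Big)\prod_a\cosh t_{ia}.$$
Write $e^{-x/2}\prod_a\cosh t_{ia}=1+z$, so that $dz^2\le C\Gamma_i$. Expanding $e^{-(u-x)}$ to second order gives, on the ball,
$$\tfrac d2(u-x)-\Psi_i^0+\mathbb E_S\Psi_i^0\le C\Gamma_i+Cd(u-x)^2+Cd\textstyle\sum_aS_a^4.$$

Write $S=\sqrt{2/d}\,Z$ with $Z$ standard Gaussian. The last two terms are $C(|Z|^2-\ell)^2/d$ and $4C\sum_aZ_a^4/d$, and the ball is $|Z|^2\le8\rho^2d$. For small $\rho$, their exponentials have bounded fourth moments on the ball. For the first term, use $\mathbb P(||Z|^2-\ell|>y)\le2e^{-c\min(y^2/\ell,\,y)}$ and $\ell=o(d)$. For the second, use $\mathbb E[1_{Z_a^2\le8\rho^2d}\,e^{16CZ_a^4/d}]\le1+C'/d$ in each coordinate.

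Finally, (A.4) and Gaussian concentration give $\mathbb E_Se^{2(X-\mathbb E_SX)}=1+o(1)$ for $X=\Psi_i^*-\Psi_i$. Hölder's inequality in (A.5) proves (c). ∎

**Step 2: tilting and Fourier inversion.** Fix $(\Omega,Y)$ satisfying (A.2) and Lemma 4. Let $A'$ be a fresh graph. Let $\tilde{\mathbb P}$ be its law after the odds of each edge $ij$ are multiplied by $e^{\tau_{ij}}$. On the event $A'\Omega=Y$, we have $\sum_{i<j}\tau_{ij}\bar A'_{ij}=d\sum_i|t_i|^2$. Hence, for any set $\mathcal A$ of graphs,
$$\mathbb P(A'\Omega=Y,\,A'\in\mathcal A)\le\exp\Big(-d\sum_i|t_i|^2+\sum_{i<j}\Lambda_{ij}(\tau_{ij})\Big)\,\mathcal I,\tag{A.6}$$
where
$$\mathcal I=\int_{\mathbb T^n}\Big|\tilde{\mathbb E}\Big[1_{\mathcal A}\,e^{\mathrm i\sum_{i<j}\theta_{ij}A'_{ij}}\Big]\Big|\prod_i\frac{dT_i}{2\pi^\ell},\qquad\theta_{ij}=\langle T_i,\Omega_j\rangle+\langle T_j,\Omega_i\rangle.$$

We have $\Lambda_{ij}''(y)=s_{ij}e^y(1+P_{ij}(e^y-1))^{-2}$. For $|y|\le2\sqrt x\log n$, we have $p|e^y-1|=o(1/\ell)$. In Case I this holds because $y=o(1)$, and in Case II because $\ell p\le n^{-2\epsilon+o(1)}$. Therefore
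$$\Lambda_{ij}(\tau_{ij})\le(1+1/\ell)s_{ij}(e^{\tau_{ij}}-1-\tau_{ij}),\qquad|\tilde{\mathbb E}e^{\mathrm i\theta A'_{ij}}|\le e^{-w_{ij}(1-\cos\theta)}.\tag{A.7}$$
The second bound uses $|\tilde{\mathbb E}e^{\mathrm i\theta A'_{ij}}|^2=1-2\Lambda''_{ij}(\tau_{ij})(1-\cos\theta)$.

In the next two steps we choose a deterministic $\mathcal A$ that contains $A$ w.o.p., and show that w.o.p.
$$\log\mathcal I\le\sum_i\Big[\frac\ell2\log\frac{2e}{\pi d}-\bar\Psi_i+C(1+\Gamma_i)\Big].\tag{A.8}$$

**Step 3: Case I.** Let $\mathcal A$ contain all graphs, and put
$$h_{ij}=w_{ij}\min\{1-\cos\theta_{ij},400b\}\le Cpb.$$
By (A.7), the integrand of $\mathcal I$ is at most $e^{-\sum_{i<j}h_{ij}}$. Lemma 1 applies with error $O(\ell^2\log^9n)=o(n)$. For independent $T_i$ with independent copies $T_i'$, Lemma 2 gives
$$\sum_{i<j}\mathbb Eh_{ij}\ge\sum_i\mathbb E\Psi_i(T_i-T_i').\tag{A.9}$$
The variational problem now separates over nodes. Apply Lemma 3 with $\chi=1$. By Lemma 4(c), the first term of its maximum is at most
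$$\frac\ell2\log\frac{2\pi e}d-\bar\Psi_i+C(1+\Gamma_i).\tag{A.10}$$
By Lemma 4(b), the second is at most $-c\ell\log^2n$, which is below (A.10). Dividing by the volume of $\mathbb T^n$ gives (A.8).

**Step 4: Case II.** Here the penalty $cd$ in Lemma 4(b) need not outweigh $\ell\log d$. We obtain more decay by requiring every node to have many edges. Now $h_{ij}=w_{ij}(1-\cos\theta_{ij})\le pn^{o(1)}$.

Orient the complete graph so that every out-neighborhood $O_i$ has at least $n/2-1$ nodes. By Lemma 4(a), $\lambda_i:=\sum_{j\in O_i}w_{ij}\ge cd$. Take $k=\lfloor c_1d\rfloor$, with $c_1>0$ so small that $20k\le\min\{\lambda_i,\sum_{j\in O_i}P_{ij}\}$ for all $i$. Let $\mathcal A$ require every out-degree to be at least $k$. By Chernoff's bound, $A\in\mathcal A$ w.o.p. Under $\tilde{\mathbb P}$, node $i$ violates the requirement with probability at most $e^{-3\lambda_i/4}$.

*A bound for each node.* Let $\beta_{ij}=e^{\tau_{ij}}P_{ij}/(1-P_{ij})$. Then $\beta_{ij}\le pn^{o(1)}$ and $\sum_j\beta_{ij}^2\le Cd^2/n$. Define
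$$\phi_i(z)=\tilde{\mathbb E}\prod_{j\in O_i}(ze^{\mathrm i\theta_{ij}})^{A'_{ij}}=\phi_i(0)\prod_{j\in O_i}(1+z\beta_{ij}e^{\mathrm i\theta_{ij}}).$$
The integrand of $\mathcal I$ is $\prod_i|\phi_i^+|$, where $\phi_i^+$ is the sum of the coefficients of $\phi_i$ of degree at least $k$. Put
$$R=n^{\epsilon/10},\qquad\Sigma_i=\sum_{j\in O_i}\beta_{ij}e^{\mathrm i\theta_{ij}},\qquad y_i=|\Sigma_i|/k+1/R.$$
The inequality $|1+z|\le e^{{\rm Re}z+|z|^2/2}$ gives $|\phi_i(z)|\le\phi_i(0)e^{|z||\Sigma_i|+1/2}$ for $|z|\le R$. If $y_i\le1/e$, Cauchy's estimate on $|z|=1/y_i$ yields $|\phi_i^+|\le3\phi_i(0)(ey_i)^k$. We always have $\phi_i(0)\le e^{-3\lambda_i/4}$ and $|\phi_i^+|\le|\phi_i(1)|+e^{-3\lambda_i/4}$. Together these give
$$|\phi_i^+|\le3\Big(e^{-\sum_{j\in O_i}h_{ij}}+e^{-3\lambda_i/4}\Big)\min\{1,(ey_i)^k\}.\tag{A.11}$$

*Reduction to one variable.* Let $J$ contain each node independently with probability $n^{-1/2}$. Define
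$$\hat\Sigma_i=\sqrt n\sum_{j\in O_i\cap J}\beta_{ij}e^{\mathrm i\theta_{ij}},\qquad\chi_i=\min\big\{1,(e|\hat\Sigma_i|/k+2e/R)^k\big\}.$$
Once $T_J$ is fixed, $\chi_i$ depends only on $T_i$. Call $J$ *good* if $\sqrt n/2\le|J|\le2\sqrt n$, if $\sum_{j\in J\setminus\{i\}}\beta_{ij}^2\le Cd^2n^{-3/2}$ for all $i$, and if
$$\sup_S\Big|\frac1{|J|}\sum_{j\in J}e^{\mathrm i\langle S,\Omega_j\rangle}-\prod_a\cos S_a\Big|\le R^{-3}.\tag{A.12}$$
Bernstein's inequality gives the first two properties w.o.p. Since $\ell=O(n^{1/2-\epsilon})$, Hoeffding's inequality and a net give (A.12) w.o.p. over $(\Omega,J)$. We may thus assume that $J$ is good with conditional probability at least $3/4$.

For each fixed $T$, Bernstein's inequality also gives $\max_i|\hat\Sigma_i-\Sigma_i|\le dn^{-1/4+o(1)}\le k/R$ with probability at least $3/4$. Hence, for every $T$,
$$\prod_i\min\{1,(ey_i)^k\}\le2\,\mathbb E_J\Big[1_{J\text{ good}}\prod_{i\notin J}\chi_i\Big].\tag{A.13}$$

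*The integral of $\chi_i$.* Fix a good $J$, the values $T_J$, and $i\notin J$. Then $\hat\Sigma_i(T_i)=\sum_{j\in J}c_je^{\mathrm i\langle T_i,\Omega_j\rangle}$ with $|J|\sum_j|c_j|^2\le Ck^2$. For integers $1\le m\le\log R$, let $\mathcal L_m=\{T_i:|\hat\Sigma_i|\ge ke^{-m}\}$.

Take $N$ points of $\mathcal L_m$ whose pairwise distances modulo $\pi\mathbb Z^\ell$ are at least $\sqrt{C_1m}$. Add the values of $\hat\Sigma_i$ at these points, after aligning their phases. Cauchy–Schwarz and (A.12) give
$$N^2e^{-2m}\le C\big(N+N^2(e^{-C_1m/2}+R^{-3})\big).$$
For large $C_1$, this forces $N\le Ce^{2m}$. Covering $\mathcal L_m$ by balls around a maximal such set gives ${\rm vol}(\mathcal L_m)\le Ce^{2m}(Cm/\ell)^{\ell/2}$. Outside $\mathcal L_m$, for $m\ge5$, we have $\chi_i\le(3e^{1-m})^k\le e^{-km/2}$. With $m_*=\lfloor\log R\rfloor$,
$$\int\chi_i\le{\rm vol}(\mathcal L_5)+\sum_{5\le m<m_*}e^{-km/2}\,{\rm vol}(\mathcal L_{m+1})+2\pi^\ell e^{-km_*/2}\le(C/\ell)^{\ell/2},$$
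because $k/\ell\to\infty$. Since $x\log(1/x)\to0$, it follows that
$$\log\int\chi_i\le\frac\ell2\log\frac{2\pi e}d+o(d).\tag{A.14}$$

*Completion.* Multiply (A.11) over $i$, insert (A.13), and expand. At a cost of $2\cdot6^n$, we may fix a good $J$, the values $T_J$, and the set $\mathcal B$ of nodes that take the term $e^{-3\lambda_i/4}$.

Apply Lemma 1 with $\Pi_i=\chi_i\,dT_i$ for $i\notin J$, and with point masses for $i\in J$. Its error is $d^2n^{o(1)}=o(n)$. For independent $T_i$,
$$\sum_{i\notin\mathcal B}\sum_{j\in O_i}\mathbb Eh_{ij}+\frac34\sum_{i\in\mathcal B}\lambda_i\ \ge\ \sum_{i\notin\mathcal B}\mathbb E\Psi_i(T_i-T_i')+\frac14\sum_{i\in\mathcal B}\lambda_i.$$
Indeed, the pairs present on the left are handled as in (A.9). A missing pair, with $i\in\mathcal B$ and $j\in O_i$, contributes $\frac12w_{ij}(1-|\mathbb Ee^{\mathrm i\langle T_j,\Omega_i\rangle}|^2)\le\frac12w_{ij}$ to $\mathbb E\Psi_j$.

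For $i\notin J\cup\mathcal B$, Lemmas 3 and 4 and (A.14) bound the contribution of node $i$ by (A.10). For $i\in\mathcal B\setminus J$, the contribution is at most $\log\int\chi_i-\lambda_i/4$, which is also below (A.10). Each node of $J$ contributes at most zero, which exceeds its term in (A.8) by $O(\ell\log n)$. The total excess is $O(\sqrt n\,\ell\log n)=o(n)$. This proves (A.8).

**Step 5: averaging.** By (A.6)–(A.8), w.o.p. $A\in\mathcal A$ and the log-probability of the observed pair $(Y,1_{A\in\mathcal A})$, given $\Omega$, is at most
$$\begin{aligned}\Xi={}&-d\sum_i|t_i|^2+\frac{n\ell}2\log\frac{2e}{\pi d}+C\sum_i(1+\Gamma_i)\\&+\sum_{i<j}s_{ij}\big(e^{\tau_{ij}-x}-1-\tau_{ij}\big)+\frac1\ell\sum_{i<j}s_{ij}\big((2-e^{-x})e^{\tau_{ij}}-1-\tau_{ij}\big).\end{aligned}$$
We have $d\,\mathbb E|t_i|^2=\ell(1+\eta_i)$ and $\mathbb E\tau_{ij}=0$. Conditioning on $A$ gives $\mathbb E\Gamma_i\le C(x+dx^2p^2)=o(1)$. Next write
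$$\tau_{ij}=2x\bar A_{ij}+\sum_{u\ne i,j}X_u,\qquad X_u=\langle\Omega_u,\bar A_{iu}\Omega_j+\bar A_{ju}\Omega_i\rangle/d.$$
Given $\Omega_i,\Omega_j$, these terms are independent. Each $X_u$ is symmetric and bounded by $2x$, with $\mathbb EX_u^2=\ell(s_{iu}+s_{ju})/d^2$ and $\mathbb EX_u^4\le Cp\ell^2/d^4$. Thus
$$\log\mathbb Ee^{\tau_{ij}}\le x+\tfrac x2(\eta_i+\eta_j)+C(x^2/d+px^2),$$
and the last term is $o(1/d)$. The first sum over pairs in $\Xi$ therefore has mean at most
$$\frac\ell2\sum_i\eta_i(1+\eta_i)+o(n)=\frac\ell2\sum_i\eta_i+o(n).$$
The second, with its factor $1/\ell$, has mean at most $Cn$. Consequently
$$\mathbb E\Xi\le-\frac{n\ell}2\log\frac{\pi d}2-\frac\ell2\sum_i(1+\eta_i)+Cn.$$
The same calculation bounds $\mathbb Ee^{2\tau_{ij}}$, so $\mathbb E\Xi^2\le n^C$. The exceptional event thus changes $\mathbb E\Xi$ by $o(1)$. On that event we bound the log-probability by zero. Since $1_{A\in\mathcal A}$ has entropy at most $\log2$, (A.1) follows.

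**Step 6: from $O(n)$ to $o(n)$.** Let $D_\ell$ be the expected relative entropy of $\tilde Y$, given $(\sigma,\Omega)$, from $P\Omega+\sqrt dZ$. Given $\sigma$, the smoothing adds exactly $n\ell\log2$ to the entropy. Hence
$$D_\ell=\frac{n\ell}2\log\frac{\pi d}2+\frac\ell2\sum_i\Big(1+\eta_i+\frac{P_{ii}^2+1/3}d\Big)-H(Y\mid\sigma,\Omega).$$
By (A.1) and $H(\sigma)\le n\log2$, we have $D_\ell\le Cn$ when $\ell\ge n^{\epsilon/2}$. Entropy is subadditive over blocks of columns, and the other terms are linear in $\ell$. So $D_{N\ell}\ge ND_\ell$ for every integer $N\ge1$.

Now take any $\ell$ satisfying (A3). Fix an integer $M$ and put $N=M\lceil n^{\epsilon/2}/\ell\rceil$. The width $N\ell$ satisfies (A3) and is at least $n^{\epsilon/2}$. Thus $\limsup D_\ell/n\le C/M$, with $C$ independent of $M$. This gives $D_\ell=o(n)$.

Finally, by Parseval's identity, the relative entropy of $\sigma$ from the uniform law is at most
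$$\log\sum_{S\subseteq[n]}\ \prod_{i\in S,\,j\notin S}(1-2P_{ij})^2\le\log\sum_m\binom nme^{-cdm(n-m)/n}=O(1).$$
The chain rule gives (4.1). ∎

### Proof of Theorem 2

Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $(g,\Omega,\sigma,\tilde Y)$ in the true and Gaussian models. Under both, define $Y$ by rounding $\tilde Y$ to the parities $\sigma$. Theorem 1 gives $D(\mathbb P\|\mathbb Q)=o(n)$.

Put $\mu_k=\sum_jB_{kg_j}\Omega_j$. The quantity $\langle\mu_k,\mu_{k'}\rangle/d$ has mean $(\ell d/n)\langle m_k,m_{k'}\rangle$ and variance $O(\ell d^2/n^2)$. Therefore
$$\langle\mu_k,\mu_{k'}\rangle/d\to\kappa\langle m_k,m_{k'}\rangle\quad\text{in probability}.\tag{A.15}$$
Call $\mu=(\mu_k)$ *typical* if the mixture $\sum_k\nu_kN(\mu_k,dI)$ has Bayes error at least $\mathcal R(\kappa)-\eta/2$. Bayes error is continuous in the Gram matrix, so $\mu$ is typical with probability tending to one.

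Let $E$ be the event that $\mu$ is typical and $L(\hat g(\Omega,Y,w),g)\le\mathcal R(\kappa)-\eta$ for some possible value $w$ of $W$.

To bound $\mathbb Q(E)$, condition on $\Omega$. Take a union bound over $w$, the $K!$ permutations, and the at most $(2n+1)^{K\ell}=e^{o(n)}$ values of $\mu$. For each fixed typical $\mu$, drop the requirement that $(g,\Omega)$ produce it. Then replace the law of $g$ by $\nu^{\otimes n}$, at a cost of at most $(n+1)^K$.

The pairs $(g_i,\tilde Y_i)$ are now i.i.d. from the mixture. Given the data, the labels are independent, and each is guessed correctly with probability at most its largest posterior probability. The number of correct guesses is therefore stochastically dominated by ${\rm Binomial}(n,1-\mathcal R(\kappa)+\eta/2)$, where we may assume $\eta\le\mathcal R(\kappa)$. Hoeffding's inequality gives $\mathbb Q(E)\le e^{-\eta^2n/2+o(n)}$. By data processing,
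$$\mathbb P(E)\le\frac{D(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(E))}\to0.\qquad∎$$

### Proof of Theorem 3

Put $N=A-P$. Since $\max P_{ij}\le Cd/n$ and $d\ge\log n$, Theorem 5.2 of Lei and Rinaldo (2015) gives $\|N\|_2=O_P(\sqrt d)$. Also ${\rm tr}\,N^2=(1+o_P(1))nd$. The Hanson–Wright inequality and a net give
$$\|\Omega^\top N^2\Omega-({\rm tr}\,N^2)I\|_2=O_P(d\sqrt{n\ell})=o_P(nd).$$
The matrix $PN$ has rank at most $K$ and norm $O_P(d^{3/2})$, and it is independent of $\Omega$. So $\|\Omega^\top PN\Omega\|_2=O_P(\ell d^{3/2})=o_P(nd)$. Therefore, in spectral norm,
$$\frac{Y^\top Y}{nd}=I+\frac1d\sum_k\nu_k\mu_k\mu_k^\top+o_P(1).\tag{A.16}$$

(b) Here the right side of (A.16) is $I+o_P(1)$. Hence
$$|Q^\top z|^2\le(1+o_P(1))\,|\Omega^\top Az|^2/(nd).$$
The claim follows from $\mathbb E[|\Omega^\top Az|^2\mid A]=\ell|Az|^2=O_P(\ell d^2)$.

(a) Let $V$ be an orthonormal basis of the span of the $\mu_k$, chosen as a function of $\Omega$. By (A.15), the low-rank term in (A.16) has $K'$ eigenvalues bounded away from zero. The Davis–Kahan theorem gives $\|\hat VO-V\|_2=o_P(1)$ for some orthogonal $O$. Since $\|Y\|_2^2=O_P(nd)$,
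$$\frac1n\sum_i\big|O^\top z_i-V^\top Y_i/\sqrt d\big|^2=o_P(1).$$

With probability tending to one, $\max_j|V^\top\Omega_j|\le C\log n$. This follows from (A.15) and Hoeffding's inequality for $\langle\mu_k,\Omega_j\rangle$. Moreover, in each community the average of $\Omega_j\Omega_j^\top$ is $I+o_P(1)$ in spectral norm.

Condition on such an $\Omega$. By Lindeberg's theorem, $V^\top(Y_i-\mu_{g_i})/\sqrt d$ converges to $N(0,I_{K'})$, uniformly in $i$. Each edge affects two rows, so Finner's inequality turns this into convergence of empirical laws. Thus, up to an orthogonal map, the empirical law of $(g_i,z_i)$ converges to the labeled mixture defining $\mathcal R(\kappa)$, restricted to the span of the $m_k$.

The fitted mixture converges to the same unlabeled mixture. Gaussian convolution is injective and the $m_k$ are distinct. So the fitted centers converge to the true ones, up to a permutation preserving $\nu$. The decision boundaries have measure zero, and the error converges to $\mathcal R(\kappa)$. ∎

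### Proof of Theorem 4

With probability tending to one, all degrees are at most $2d$. By McSherry's theorem, it suffices to show that $\hat A=A$.

(a) Two candidate rows differ by a vector in $\{0,\pm1\}^n$ with $m$ nonzero entries, where $1\le m\le4d$. There are at most $(2n)^m$ such vectors. Each is annihilated by $\Omega^\top$ with probability at most $\max(m,4)^{-\ell/2}$. Since $m/\log\max(m,4)$ is increasing,
$$m\log(2n)\le(5d/\epsilon)\log\max(m,4)\le(\ell/4)\log\max(m,4).$$
The union bound is at most $4d\cdot4^{-\ell/4}\to0$.

(b) Given $A$ and $\Omega_j$, the quantity $\langle Y_i,\Omega_j\rangle-\ell A_{ij}$ is a sum of at most $2d\ell$ independent signs. Its modulus reaches $\ell/2$ with probability at most $2e^{-\ell/(16d)}\le2n^{-5/2}$. A union bound over $i,j$ completes the proof. ∎

### Proof of Theorem 5

The proof of Theorem 1 is uniform over matrices satisfying (5.1). Replace the Gaussian mean $P\Omega$ in $\mathbb Q_\Omega$ by zero. This increases the expected relative entropy by at most
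$$\frac\ell{2d}\sum_{i,j}P_{ij}^2=O(\ell d)=o(n).$$
The resulting reference law does not depend on $P$. Its average relative entropy therefore bounds $I(P;\sigma,\tilde Y\mid\Omega)=I(P;\Omega,Y)$. ∎
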